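# Adaptive varying-coefficient quantile models with several indices: a globally convergent approach to efficient estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a conditional quantile that is a polynomial plus a sum of adaptive varying-coefficient terms, each with its own unknown index vector. Only upper bounds on the degree and on the number of terms are given. We propose a fixed-point algorithm that needs no starting value. It alternates between linear quantile regression and estimation of the differential equations that the quantile function satisfies. We assume a fixed number of covariates, a design density bounded above and below on a known convex set, and a Lipschitz error density bounded below at the quantile. The coefficient functions must have smoothness above 5/2, and certain polynomial cases are excluded. At each such distribution the method consistently finds the number of terms and which of them have varying slopes. Its index estimates are asymptotically normal and attain the semiparametric efficiency bound of the model so identified. Neither uniqueness of a root nor nonsingularity of the information is assumed. The operation count is polynomial in the sample size, with an exponent that does not depend on the number of covariates or terms.

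**Keywords** Check loss · Fixed-point algorithm · Projection pursuit · Semiparametric efficiency · Structure identification

## 1 Introduction

Varying-coefficient models (Hastie and Tibshirani 1993) let the slopes of a linear regression depend on an index. Xia and Li (1999) and Fan et al. (2003) took the index to be an unknown linear combination of the covariates, and Lu et al. (2007) developed large sample theory for this adaptive model. Zhao et al. (2018) treated its quantile version by profiled estimating equations. Their theorem assumes a unique root and a nonsingular information matrix. They compute the estimator by the fixed-point algorithm of Cui et al. (2011), and leave open whether that algorithm has any guarantee.

We work with independent observations $(X_i,Y_i)$, $i\le n$, from the larger model

$$
Y=q(X)+e,\qquad q(x)=q_0(x)+\sum_{j=1}^J\big\{g_{j0}(\beta_j^{\rm T}x)+\mathbf g_j(\beta_j^{\rm T}x)^{\rm T}x\big\},\tag{1}
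$$

where $X\in\mathbb R^p$, $P(e\le0\mid X)=\tau\in(0,1)$ and $q_0$ is a polynomial. The number $J$, the index vectors and the coefficient functions are unknown, and $J$ may exceed $p$. The model of Zhao et al. (2018) has $J=1$. Partially linear single-index, additive and projection pursuit models are other special cases.

Estimators for models with several indices are usually defined through a nonconvex criterion or a search over directions (Chen 1991; Goldenshluger and Lepski 2009; Ma and Song 2015). Peng et al. (2026) study first-order methods for additive index models. Methods that provably recover the separate directions typically use a known design density or freely chosen design points (Janzamin et al. 2015; Na et al. 2019; Fornasier et al. 2021). The structure-adaptive iterations of Hristache et al. (2001) and Kong and Xia (2014) allow an unknown design, but their target is the span of the gradient of $q$. In (1) that span is typically all of $\mathbb R^p$, even when $J=1$. We know of no earlier procedure for (1) that has a global computational guarantee and is efficient under an unknown design.

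Theorem 3 provides such a procedure, for fixed $p$ and given upper bounds on $J$ and $\deg q_0$. It identifies the structure and estimates all index vectors efficiently in $O(n^6)$ operations. We require the design density to be bounded above and below on a known convex set, and the error density to be Lipschitz and bounded below at zero. Neither density has to be smooth in $x$. The coefficient functions need smoothness above $5/2$, as in Zhao et al. (2018). Some polynomial terms are excluded; in their model this excludes only functions $q$ of degree at most two. All our limits are taken at a fixed distribution.

The approach rests on the fact that the functions (1) solve linear differential equations with constant coefficients, as Diaconis and Shahshahani (1984) observed for projection pursuit. The equations satisfied by $q$ form the null space of a linear map, so they can be found without nonconvex optimization. Approximate equations restrict the frequencies present in $q$, which improves the regression, which in turn improves the equations. Theorems 1 and 2 analyze this scheme for general homogeneous systems, under smoothness conditions that depend on the system.

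Several ingredients have precedents. The alternation follows Hristache et al. (2001), whose setting corresponds to first-order equations. Test functions are used to learn equations in Messenger and Bortz (2021). Regression under differential constraints is studied by Juditsky and Nemirovski (2010), Doumèche et al. (2024) and Doumèche (2026), with the function as the target. Our last step combines optimal instruments (Newey 1990) with balancing weights (Hirshberg and Wager 2021), computed by a recursion like that of Hébert-Johnson et al. (2018).

Section 2 gives the method and the general theorems. Section 3 bounds the cost and treats model (1). Section 4 discusses limitations, and the Appendix contains the proofs.

## 2 Methods

### 2.1 Derivation of estimating equations

We first explain why we replace the existing iteration. Let $G(\beta)$ be the population estimating function of Zhao et al. (2018), before multiplication by the Jacobian. In their notation it is built from the residual of $\mathbf X\mathbf Z^{\rm T}\mathbf g'$ after projection on the model with index $\beta$. Since $(\beta^{\rm T}\mathbf X)\mathbf Z^{\rm T}\mathbf g'$ belongs to that model, $\beta^{\rm T}G(\beta)=0$ for every $\beta$. Their update combines $\beta$ with $|G_1|G/|G|^2$. It is undefined at a root, where $G=0$, and it preserves the direction of $\beta$ exactly when $G_1=0$ and $G\ne0$. Thus none of its population fixed points is a root.

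From now on $p\ge2$ is fixed and $X$ takes values in a known bounded open set $\Omega$, rescaled so that $\overline\Omega\subset(-\pi,\pi)^p$. Unmarked integrals are over $\Omega$ with respect to Lebesgue measure. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm or the operator norm, and $|\cdot|$ for the Euclidean norm or cardinality. Put $\psi_\tau(u)=\tau-I\{u\le0\}$ and $\rho_\tau(u)=u\psi_\tau(u)$. Let $\mu$ be the density of $X$ and $f(\cdot\mid x)$ the conditional density of $e$, and set

$$
f_0(x)=f(0\mid x),\qquad \omega=f_0\mu,\qquad \sigma^2=\mu/\omega^2 .
$$

Fix an order $r\ge1$. Let $\mathcal P_r$ be the space of real homogeneous polynomials (forms) of degree $r$, identified with symmetric tensors by $P(\zeta)=\langle P,\zeta^{\otimes r}\rangle$. With derivatives taken as distributions, define

$$
W=\{P\in\mathcal P_r:P(\partial)q=0\text{ on }\Omega\},\qquad V=\{\zeta\in\mathbb C^p:P(\zeta)=0\text{ for all }P\in W\}.
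$$

For example, a single term of (1) is annihilated by $(v^{\rm T}\partial)^2$ whenever $v\perp\beta_j$. For a subspace $W'\subset\mathcal P_r$ with orthogonal projector $\Pi_{W'}$, write $W'(\zeta)=\Pi_{W'}\zeta^{\otimes r}$.

Let $d\in[1,p]$ and $\ell\ge1$ be numbers such that, for some $C$,

$$
\operatorname{vol}\{\xi\in\mathbb R^p:|\xi|\le R,\ \operatorname{dist}(\xi,V)\le1\}\le CR^d\quad(R\ge1),\tag{2}
$$

$$
\operatorname{dist}(\zeta,V)^\ell\le C|W(\zeta)|\quad(|\zeta|=1).\tag{3}
$$

Such numbers always exist, the second by the Łojasiewicz inequality. For a multi-index model and $r=1$, one can take $\ell=1$ and $d$ equal to the number of indices. For (1) we will obtain $d=1$ and $\ell=2$, whatever $p$ and $J$ are.

To a closed complex cone $V'$ we attach the frequency sets

$$
\Lambda(V',N)=\{k\in\mathbb Z^p:\lambda_{V'}(k)\le N\},\qquad \lambda_{V'}(\xi)=(1+|\xi|)\{1+\operatorname{dist}(\xi,V')\}^p .
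$$

The Appendix shows that $\Lambda(V,N)$ has $O(N^d)$ elements and that these frequencies suffice to approximate $q$.

Choose $\varphi_1,\varphi_2,\ldots\in C_c^\infty(\Omega)$ whose span is dense in $C_c^\infty(\Omega)$ for the $C^r$ norm, scaled so that $\|\varphi_l\|_{C^r}\le2^{-l}$. Put $K=\lceil\log n\rceil$. For a function $m$ and a polynomial $P$ of degree at most $r$, let

$$
\Gamma_mP=\Big(\int m\,P(-\partial)\varphi_l\Big)_{l\le K}.
$$

For large $K$, the null space of $\Gamma_q$ on $\mathcal P_r$ is $W$.

Finally, suppose a parameter $\theta\in\mathbb R^\kappa$ indexes real polynomials $P_{\theta,1},\ldots,P_{\theta,I}$ of degree at most $r$ that annihilate $q$ at $\theta=\theta_0$. For an array $\mathbf c=(c_{il})$ put

$$
F_m(\theta)=(\Gamma_mP_{\theta,i})_{i\le I},\qquad \Phi_{\theta,\mathbf c}=\sum_{i,l}c_{il}P_{\theta,i}(-\partial)\varphi_l .
$$

Our estimating equations are

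$$
\int q\,\Phi_{\theta,\mathbf c}=\mathbf c^{\rm T}F_q(\theta)=0.\tag{4}
$$

They are linear in $q$ and involve no coefficient functions. We write $\dot F_m$ for the Jacobian of $F_m$.

### 2.2 Estimation and asymptotics

Let $T=\lceil\log n\rceil$. Set aside $T+3$ disjoint blocks of $n_0=\lfloor n/\log^2n\rfloor$ observations, numbered from $0$. The remaining $n_1$ observations satisfy $n_1/n\to1$. Fix a working smoothness $a>0$.

The fixed-point algorithm starts from $V_0=\mathbb C^p$, which imposes no structure. For $t=0,\ldots,T$ it performs three steps.

1. Let $N_t$ be the largest power of two $N$ with $N^{2a}|\Lambda(V_t,N)|\le n$.
2. On block $t$, minimize the average of $\rho_\tau\{Y_i-m(X_i)\}$ to within $1/n$. Here $m$ ranges over combinations of $\cos(k^{\rm T}x)$ and $\sin(k^{\rm T}x)$, $k\in\Lambda(V_t,N_t)$, whose coefficients have $\ell_1$ norm at most $\log n$. Call the result $m_t$.
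3. Let $W_t\subset\mathcal P_r$ be spanned by the right singular vectors of $\Gamma_{m_t}$ on $\mathcal P_r$ with singular value at most $1/\log n$, null vectors included. Put
$$
\delta_t=N_t^{-a}\log^6n,\qquad V_{t+1}=\{\zeta\in\mathbb C^p:|W_t(\zeta)|\le\delta_t|\zeta|^r\}.
$$

To estimate $\theta$, put $\hat m=m_T$. Starting from a value $\bar\theta$, apply $\theta\leftarrow\theta-\dot F_{\hat m}(\theta)^+F_{\hat m}(\theta)$ a total of $T$ times, where $+$ is the Moore–Penrose inverse. Call the result $\tilde\theta$. In our applications $\bar\theta$ is read off from $W_T$.

Next we choose the instruments in (4). Let $b=n^{-2/15}$ and $\Delta_i=I\{|Y_i-\hat m(X_i)|\le b\}/(2b)$. Partition $\Omega$ by a grid of side $1/\log n$. On block $T+1$, let $\hat\mu$ be the histogram of the $X_i$ and $\hat\omega$ the histogram with weights $\Delta_i$. Truncate them to $[L^{-1},L]$ and $[L^{-2},L^2]$, with $L$ as in (A1) below, and put $\hat\sigma^2=\hat\mu/\hat\omega^2$. For $j\le\kappa$, with $\mathbf u_j$ the $j$th coordinate vector, let

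$$
\hat{\mathbf c}_j=\arg\min\Big\{\int\Phi_{\tilde\theta,\mathbf c}^2\,\hat\sigma^2+\frac{|\mathbf c|^2}{\log n}:\ \mathbf c^{\rm T}\dot F_{\hat m}(\tilde\theta)=-\mathbf u_j^{\rm T}\Big\},\qquad \hat\Phi_j=\Phi_{\tilde\theta,\hat{\mathbf c}_j}.\tag{5}
$$

It remains to correct the bias of $\int\hat m\hat\Phi_j$. Let $N_*$ be the largest power of two with $N_*^{2a}\le n$ and $|\Lambda(V_T,N_*)|\le n$. Let $\mathcal S\subset L^2(\Omega)$ consist of the real trigonometric polynomials with frequencies in $\Lambda(V_T,N_*)$. Denote its orthogonal projector by $\Pi_{\mathcal S}$ and the kernel of this projector by $\mathcal K$. Starting from $w_0=\hat\Phi_j/\hat\omega$, pass once through block $T+2$:

$$
w_i=\operatorname{clip}(w_{i-1}-\eta D_i),\qquad D_i=\Delta_iw_{i-1}(X_i)\mathcal K(X_i,\cdot)-\Pi_{\mathcal S}\hat\Phi_j .\tag{6}
$$

Here $\eta=n^{-0.74}$, and clip truncates the value at each $x$ to $[-L^2|\hat\Phi_j(x)|,L^2|\hat\Phi_j(x)|]$. Let $\bar w_j$ be the average of $w_0,\ldots,w_{n_0-1}$. Summing over the remaining observations, define

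$$
\hat\theta_j=\tilde\theta_j+\int\hat m\hat\Phi_j+\frac1{n_1}\sum_i\bar w_j(X_i)\psi_\tau\{Y_i-\hat m(X_i)\}.\tag{7}
$$

If a step is undefined, the output is arbitrary. The conditions for our results are as follows.

(A1) For a known $L\ge1$, $L^{-1}\le\mu\le L$ on $\Omega$.

(A2) The density $f(u\mid x)$ is at most $L$ and is $L$-Lipschitz in $u$, and $f_0\ge L^{-1}$.

(A3) The function $q$ extends to an open set $\Omega^+\supset\overline\Omega$ as a member of the Sobolev space $H^\alpha_{\rm loc}(\Omega^+)$. For some $\nu$, every product of $\nu$ members of $W$ annihilates the extension.

(A4) $\max(\ell,d/2)<a<\alpha$.

(A5) $a\ge d/2+\max(\ell,d)$.

(A6) The $P_{\theta,i}$ are twice continuously differentiable in $\theta$ near $\theta_0$, and $P_{\theta_0,i}(\partial)q=0$ on $\Omega$. There is no $u\ne0$ for which all the derivatives $u^{\rm T}\partial_\theta P_{\theta_0,i}$ annihilate $q$. The value $\bar\theta$ is consistent and depends only on blocks $0,\ldots,T$.

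Condition (A3) is mild. If $q\in H^\alpha_{\rm loc}(U)$ for an open set $U$, it holds with $\nu=1$ for every sufficiently large $\Omega$ with closure in $U$, because the finite-dimensional spaces $W$ stabilize as $\Omega$ grows. Conditions (A4) and (A5) involve $d$ and $\ell$ but not $p$. For model (1), we verify all of (A3)–(A6).

**Theorem 1** *Assume (A1)–(A4), and let $t_0$ be the least integer with $(a/\ell)^{t_0}>(2a+p)/(2a+d)$. With probability $1-O(1/\log n)$, for all $t_0\le t\le T$ we have $\dim W_t=\dim W$ and*

$$
\|m_t-q\|+\|\Pi_{W_t}-\Pi_W\|\le Cn^{-a/(2a+d)}\log^6n .
$$

This is what we mean by global convergence. With no starting value, the iteration reaches this accuracy in a number of rounds that does not grow with $n$, and keeps it.

**Theorem 2** *Assume (A1)–(A6). There is $\Phi^*\in L^2(\Omega)^\kappa$ such that*

$$
\hat\theta-\theta_0=\frac1n\sum_{i=1}^n\frac{\Phi^*(X_i)}{\omega(X_i)}\psi_\tau(e_i)+o_p(n^{-1/2}).
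$$

*Suppose also that $q=q_{\theta_0}$, where $P_{\theta,i}(\partial)q_\theta=0$ for all $i$ and $\theta\mapsto q_\theta$ has an $L^2(\Omega)$ derivative $\dot q$ at $\theta_0$. Let $\mathcal M$ be the space of $L^2(\Omega)$ solutions of the equations at $\theta_0$. Let $S$ be the residual of $\dot q$ after projection on $\mathcal M$ in $L^2(f_0^2\mu)$. Then $\Psi=E[f_0^2SS^{\rm T}]$ is nonsingular, $\Phi^*/\omega=f_0\Psi^{-1}S$, and*

$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N\{0,\tau(1-\tau)\Psi^{-1}\}.
$$

**Corollary 1** *Under (A1)–(A5), the procedure yields an estimator $\hat W$ with $\|\Pi_{\hat W}-\Pi_W\|=O_p(n^{-1/2})$.*

To see this, write the subspaces of dimension $\dim W_T$ as graphs over the coordinate subspace given by the largest Plücker coordinate of $W_T$. Take for $\theta$ the entries of the graph matrix, and for $\bar\theta$ those of $W_T$. With probability tending to one, $W$ is such a graph. The derivatives of the generators then lie in a complement of $W$, so (A6) holds. There are finitely many such charts, and Theorem 2 applies to each.

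## 3 Computation and application

### 3.1 Cost of the algorithm

We count operations on real numbers. Evaluating a fixed function and solving an algebraic problem of fixed size each count as one operation. Integrals determined by $\Omega$, the grid, the frequencies and the $\varphi_l$ alone are taken as given.

The only delicate point is listing $\Lambda(V_t,N)$ without scanning $N^p$ lattice points. Membership is a semialgebraic condition of fixed size in $(k,N,\delta_{t-1},\Pi_{W_{t-1}})$, so by quantifier elimination one test costs $O(1)$.

Write $\lambda=\lambda_{V_t}$ and $C_p=(1+\sqrt p)^{p+1}$. The function $\lambda$ increases along rays and changes by a factor of at most $C_p$ over distance $\sqrt p$. Rounding the segment from $0$ to a point of $\Lambda(V_t,2N)$ therefore gives a path of neighboring lattice points, diagonals allowed, in $\Lambda(V_t,2C_pN)$. A breadth-first search of the latter set from $0$ finds the whole of $\Lambda(V_t,2N)$.

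If $M=4C_p^2$ and $|k|\ge M$, then $\lambda(k/M)\le2\lambda(k)/M$. Apart from a bounded number of points, rounding $k/M$ thus maps $\Lambda(V_t,2C_pN)$ into $\Lambda(V_t,N)$ with bounded multiplicity. The search consequently needs $O(|\Lambda(V_t,N)|)$ tests, and successive doubling finds $N_t$ and $N_*$ with $O(n\log n)$ tests.

Step 2 minimizes an $O(\sqrt n)$-Lipschitz convex function of $O(n)$ variables over an $\ell_1$ ball of radius $\log n$. The projected subgradient method needs $O(n^3\log^2n)$ iterations, each of cost $O(n^2)$. All other steps are linear algebra of cost $O(n^3)$. A crude bound for the total is $O(n^6)$, with a constant that depends on $p$ and $r$.

### 3.2 Sums of varying-coefficient terms

In (1), normalize $|\beta_j|=1$ and $\beta_j^{\rm T}\mathbf g_j\equiv0$. The second normalization loses nothing, since the component along $\beta_j$ can be moved into $g_{j0}$. We call term $j$ a *ridge term* if $\mathbf g_j\equiv0$ and a *varying term* otherwise, and set $s_j=1$ and $s_j=2$ respectively.

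(B1) The set $\Omega$ is convex, $1\le J\le r/2$ and $\deg q_0<r$. No two index vectors are parallel. Each coefficient function is Hölder smooth of order greater than $5/2$ on the closed range of its index.

(B2) Let $r'=r+2J-2$. No term is a polynomial of degree at most $r'$ on $\Omega$. In a varying term, $\mathbf g_j$ is not a polynomial of degree at most $r'-2$.

Run the algorithm with $a=5/2$. On a net of the unit sphere with mesh $\log^{-4}n$, keep the points $u$ with $|W_T(u)|\le\log^{-3}n$. Among them choose a maximal set $\bar\beta_1,\ldots,\bar\beta_{\hat J}$ with $|\bar\beta_i\pm\bar\beta_j|>1/\log n$ for $i\ne j$. Put $\hat s_j=1$ if the Jacobian of $u\mapsto W_T(u)$ at $\bar\beta_j$ has at least $p-1$ singular values above $1/\log n$, and $\hat s_j=2$ otherwise.

Parametrize each direction by deleting the component in which $\bar\beta_j$ is largest in absolute value, taking that component positive. This defines $\theta$ and $\bar\theta$. Let $W_\theta$ consist of the forms of degree $r$ that vanish to order $\hat s_j$ at the $j$th direction for every $j$. Take for the $P_{\theta,i}$ the projections of a fixed basis of $\mathcal P_r$ on $W_\theta$. Let $\hat\beta$ stack the directions obtained from (7).

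To describe the limit, let $\mathcal M$ be the $L^2$ closure of the functions (1) that have the true indices, $\deg q_0<r$, and $\mathbf g_j\equiv0$ in the ridge terms. Let $S$ stack the residuals of

$$
x\{g_{j0}'(\beta_j^{\rm T}x)+\mathbf g_j'(\beta_j^{\rm T}x)^{\rm T}x\},\qquad j\le J,
$$

after projection on $\mathcal M$ in $L^2(f_0^2\mu)$, and put $\Psi=E[f_0^2SS^{\rm T}]$.

**Theorem 3** *Assume (A1), (A2), (B1) and (B2). The procedure takes $O(n^6)$ operations. With probability tending to one, $\hat J=J$ and, after relabeling, $\hat s_j=s_j$ for all $j$. The matrix $\Psi$ has rank $J(p-1)$ and, up to labels and signs,*

$$
\sqrt n(\hat\beta-\beta)\xrightarrow{d}N\{0,\tau(1-\tau)\Psi^+\}.
$$

*This is the semiparametric efficiency bound for (1) when $J$ and the $s_j$ are known and $q_0$ is an unknown polynomial of degree less than $r$.*

**Corollary 2** *Consider the model of Zhao et al. (2018) on a convex $\Omega$, under (A1) and (A2), with Hölder smoothness above $5/2$. If $q$ is not a polynomial of degree at most two, Theorem 3 applies with $r=2$. When the slopes vary, the limiting covariance is no larger than the one in their Theorem 1.*

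Indeed, constant slopes can be moved into $q_0$, after which (B2) holds with $r'=2$. For the comparison, work in the coordinates $\theta$. Let $\tilde S$ be their residual, which uses the weight $f_0$, and let $\Psi_1=E[f_0\tilde S\tilde S^{\rm T}]$. The entries of $S-\tilde S$ lie in $\mathcal M$, so $E[f_0\tilde SS^{\rm T}]=\Psi_1$. The Cauchy–Schwarz inequality then gives $\Psi_1^{-1}E[\tilde S\tilde S^{\rm T}]\Psi_1^{-1}\succeq\Psi^{-1}$.

The corollary includes constant slopes, for which their information matrix is zero. For $p=12$, the largest dimension in their simulations, Theorem 1 gives $t_0=5$.

## 4 Discussion

We have estimated the index vectors by first estimating the differential equations that the quantile function satisfies. This replaces the search over directions by convex programs, and it also determines which model should be fitted.

The results are pointwise in the distribution. We make no uniformity claim when two indices merge or a varying term approaches a ridge term. The constants can grow rapidly with $p$ and $r$, so growing dimension is not covered. We also do not claim that the smoothness conditions are minimal.

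The sample splitting and the logarithmic thresholds were chosen to simplify the proofs. We have not run numerical experiments, and a practical version would need data-driven tuning.

## Appendix: Technical proofs

Constants $C$ and $c$ may depend on the distribution and on the fixed tuning quantities, but not on $n$, $t$, $k$ or $N$. We take $n$ large throughout.

**Proof of Theorem 1**

*Step 1: the cones contain $V$.* Since $|\Lambda(V_t,N)|\le(2N)^p$, we always have $N_t\ge cn^{1/(2a+p)}$.

The null spaces of $\Gamma_q$ on $\mathcal P_r$ decrease with $K$ and have intersection $W$, so they equal $W$ for large $K$. From then on the nonzero singular values increase with $K$, and hence are bounded below. Also $\|\Gamma_m-\Gamma_q\|\le C\|m-q\|$ uniformly in $K$.

Condition on the blocks before $t$ and suppose $V\subset V_t$. Then $\Lambda(V,N_t)\subset\Lambda(V_t,N_t)$. Proposition 1, Lemma 3 and the choice of $N_t$ give $E\|m_t-q\|\le CN_t^{-a}\log^3n$. By Markov's inequality,

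$$
\|m_t-q\|\le N_t^{-a}\log^5n\tag{8}
$$

except with probability $C/\log^2n$.

Under (8), Weyl's inequality shows that $\dim W_t=\dim W$ and that the singular values of $\Gamma_{m_t}$ on $W_t^\perp$ are at least $c$. A unit $P\in W$ has $|\Gamma_{m_t}P|\le C\|m_t-q\|$, so its distance from $W_t$ is at most $C\|m_t-q\|$. As the dimensions agree,

$$
\|\Pi_{W_t}-\Pi_W\|\le\delta_t.\tag{9}
$$

This implies $V\subset V_{t+1}$. By induction, (8) and (9) hold for all $t\le T$ with probability $1-O(1/\log n)$. We work on this event.

*Step 2: the cones are thin.* If $\zeta\in V_{t+1}$, then $|W(\zeta)|\le2\delta_t|\zeta|^r$. By (3), $\operatorname{dist}(\zeta,V)\le C\delta_t^{1/\ell}|\zeta|$. For $k\in\Lambda(V_{t+1},N)$, a nearest point of $V_{t+1}$ has norm at most $2N$. Hence

$$
\operatorname{dist}(k,V)\le\operatorname{dist}(k,V_{t+1})+C\delta_t^{1/\ell}N .
$$

When the last term is at most one, $\Lambda(V_{t+1},N)\subset\Lambda(V,2^pN)$. Lemma 2 now gives

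$$
|\Lambda(V_{t+1},N)|\le CN^d\qquad\text{whenever }\delta_t^{1/\ell}N\le c.\tag{10}
$$

*Step 3: the resolution grows.* Choose $\gamma\in(1,a/\ell)$ with $\gamma^{t_0}>(2a+p)/(2a+d)$. Then $\delta_t^{1/\ell}N_t^\gamma\to0$ uniformly in $t$, so (10) applies to every $N\le2N_t^\gamma$. The definition of $N_{t+1}$ yields

$$
N_{t+1}\ge\min\{cn^{1/(2a+d)},N_t^\gamma\}.
$$

Therefore $N_t\ge cn^{1/(2a+d)}$ for $t\ge t_0$, and (8) and (9) prove the theorem. □

**Proof of Theorem 2** Work on the event above. Put $h=\hat m-q$ and $\epsilon=n^{-3/8}\log^6n$. By (A5), $a\ge3d/2$, so $\|h\|\le C\epsilon$. Also $2a^2\ge2a\ell+ad>\ell(2a+d)$, so $\delta_{T-1}^{1/\ell}n^{1/(2a)}\to0$. It follows from (10) that $N_*\asymp n^{1/(2a)}$. With Proposition 1 we obtain

$$
\dim\mathcal S\le Cn^{1/3},\qquad \hat m\in\mathcal S,\qquad \|q-\Pi_{\mathcal S}q\|=o(n^{-1/2}).\tag{11}
$$

*Step 1: the pilot.* Near $\theta_0$, the map $F_m$ and its first two derivatives are linear in $m$ and bounded by $C\|m\|$, uniformly in $K$. By (A6) and the null space argument above, the least singular value of $H=\dot F_q(\theta_0)$ is bounded below.

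Since $|F_{\hat m}(\theta_0)|\le C\epsilon$, Taylor's formula shows that one update takes a small error $z$ to at most $C(\epsilon+z^2)$. Thus, with probability tending to one,

$$
|\tilde\theta-\theta_0|\le C\epsilon,\qquad\|\dot F_{\hat m}(\tilde\theta)-H\|\le C\epsilon.\tag{12}
$$

*Step 2: the instruments converge.* Given $\hat m$, let $\omega_b(x)=\mu(x)E(\Delta_i\mid X_i=x)$. By (A2),

$$
\|\omega_b-\omega\|\le C(b+\|h\|)\le Cb,\qquad E(\Delta_i^2\mid X_i)\le C/b.\tag{13}
$$

The histograms have integrated variance $O\{\log^pn/(n_0b)\}$, and cell averages of an $L^2$ function converge to it. Hence $\hat\omega$, $\hat\mu$ and $\hat\sigma^2$ are consistent in $L^2$. They are bounded above and below, so for every fixed $\Phi\in L^2$,

$$
\|\Phi(\hat\sigma^2-\sigma^2)\|+\|\Phi(1/\hat\omega-1/\omega)\|=o_p(1).\tag{14}
$$

Let $\mathcal A_j$ be the set of all $\Phi_{\theta_0,\mathbf c}$ with $\mathbf c^{\rm T}H=-\mathbf u_j^{\rm T}$, where any finite number of test functions is allowed. It is a nonempty affine set. Let $\Phi_j^*$ be the element of least $L^2(\sigma^2)$ norm in its closure, and put $v_j=\int(\Phi_j^*)^2\sigma^2$. Then $\int\Phi\Phi_j^*\sigma^2=v_j$ for every $\Phi\in\mathcal A_j$.

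By (12), an array satisfying either the constraint in (5) or the one defining $\mathcal A_j$ can be moved by $O(\epsilon|\mathbf c|)$ to satisfy the other. Comparing with fixed members of $\mathcal A_j$ shows that the minimum in (5) is at most $v_j+o_p(1)$. Hence, with probability tending to one,

$$
\|\hat\Phi_j\|\le C,\qquad|\hat{\mathbf c}_j|+\|\hat\Phi_j\|_\infty\le C\sqrt{\log n},
$$

and $\hat\Phi_j$ is within $o_p(1)$ of $\mathcal A_j$. Expanding the square and using (14),

$$
\int(\hat\Phi_j-\Phi_j^*)^2\hat\sigma^2\le v_j-2v_j+v_j+o_p(1).
$$

Thus $\|\hat\Phi_j-\Phi_j^*\|=o_p(1)$.

*Step 3: the weights balance.* Condition on blocks $0,\ldots,T+1$, and put

$$
w^\circ=\hat\Phi_j/\omega,\qquad R_i=\Pi_{\mathcal S}\{(w_i-w^\circ)\omega\},\qquad z_i=E\int(w_i-w^\circ)^2\omega .
$$

By Step 2, $z_0=o_p(1)$ and $|w_i|\le C\sqrt{\log n}$. Given the past, $D_i$ has mean $\bar D_i=R_{i-1}+\Pi_{\mathcal S}\{w_{i-1}(\omega_b-\omega)\}$, which lies in $\mathcal S$. By (13),

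$$
\int(w_{i-1}-w^\circ)\omega\bar D_i=\int R_{i-1}\bar D_i\ge\tfrac12\|R_{i-1}\|^2-Cb^2\log n .
$$

Since $\int\|\mathcal K(x,\cdot)\|^2dx=\dim\mathcal S$, we also have $E\|D_i\|^2\le Cn^{1/3}b^{-1}\log n$. The clipping interval contains $w^\circ(x)$, so clipping does not increase the distance to $w^\circ$. Therefore

$$
z_i\le z_{i-1}-\eta E\|R_{i-1}\|^2+C(\eta b^2+\eta^2n^{1/3}/b)\log n .
$$

The last term is $o(1/n)$. Summing over $i$ and applying Jensen's inequality gives

$$
\|\bar w_j-w^\circ\|=o_p(1),\qquad\|\Pi_{\mathcal S}(\bar w_j\omega-\hat\Phi_j)\|=O_p\{(\eta n_0)^{-1/2}\}=O_p(n^{-0.13}\log n).\tag{15}
$$

*Step 4: the expansion.* By (5), (12) and Taylor's formula,

$$
\int q\hat\Phi_j=\hat{\mathbf c}_j^{\rm T}F_q(\tilde\theta)=-(\tilde\theta_j-\theta_{0j})+O_p(\epsilon^2\sqrt{\log n}).
$$

Given all the blocks, the average in (7) has mean $-\int\bar w_j\omega h+O_p(\epsilon^2\sqrt{\log n})$. Up to $o_p(n^{-1/2})$, the conditional mean of $\hat\theta_j-\theta_{0j}$ is thus $\int(\hat\Phi_j-\bar w_j\omega)h$. Splitting $h$ into its components in $\mathcal S$ and $\mathcal S^\perp$, and using (11) and (15), bounds this by

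$$
O_p(n^{-0.13}\epsilon\log n)+o_p(1)\|q-\Pi_{\mathcal S}q\|=o_p(n^{-1/2}).
$$

The conditional second moment of $\bar w_j\psi_\tau(e-h)-(\Phi_j^*/\omega)\psi_\tau(e)$ is at most

$$
C\|h\|\log n+C\|\bar w_j-\Phi_j^*/\omega\|^2=o_p(1).
$$

Chebyshev's inequality and $n_1/n\to1$ give the stated expansion.

*Step 5: the limit.* Differentiating $\int q_\theta\Phi_{\theta,\mathbf c}=0$ gives $\mathbf c^{\rm T}H=-\int\Phi_{\theta_0,\mathbf c}\,\dot q^{\rm T}$. The functions $\Phi_{\theta_0,\mathbf c}$ form a dense subspace of $\mathcal M^\perp\subset L^2(\Omega)$, and $\Phi\mapsto\int\Phi\dot q$ maps this subspace onto $\mathbb R^\kappa$. Hence no nonzero combination of the entries of $\dot q$ lies in $\mathcal M$, so $\Psi$ is nonsingular. It also follows that

$$
\overline{\mathcal A}_j=\Big\{\Phi\in\mathcal M^\perp:\int\Phi\dot q=\mathbf u_j\Big\}.
$$

Because $1/\sigma^2=f_0^2\mu$, the $j$th entry of $\Psi^{-1}S/\sigma^2$ belongs to this set. It is orthogonal in $L^2(\sigma^2)$ to the difference of any two members, so it equals $\Phi_j^*$. The central limit theorem completes the proof. □

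**Proof of Theorem 3** Write $q_j$ for the $j$th term, and define $W_\theta$ with the true $J$ and $s_j$. For a form $R$ of degree $k\ge1$, Leibniz' rule gives, with $u=\beta_j^{\rm T}x$,

$$
R(\partial)q_j=R(\beta_j)\{g_{j0}^{(k)}(u)+\mathbf g_j^{(k)}(u)^{\rm T}x\}+\nabla R(\beta_j)^{\rm T}\mathbf g_j^{(k-1)}(u).\tag{16}
$$

In particular $W_{\theta_0}\subset W$. Put $v_{ij}=\beta_j-(\beta_i^{\rm T}\beta_j)\beta_i$ and $Q_j(\xi)=\prod_{i\ne j}(v_{ij}^{\rm T}\xi)^2$. Then $Q_j(\partial)q_i=0$ for $i\ne j$, and $Q_j(\beta_j)\ne0$.

*Step 1: $W$ determines the terms.* Take $P\in W$ and $R=PQ_j$, which has degree $r'$. Then $R(\partial)q_j=0$ on $\Omega$.

Suppose $P(\beta_j)\ne0$. Differentiating (16) in directions orthogonal to $\beta_j$ gives $\mathbf g_j^{(r')}=0$, and then (16) shows that $g_{j0}^{(r')}$ is constant. So $q_j$ is a polynomial of degree at most $r'$, contrary to (B2). Thus $P(\beta_j)=0$, and (16) reduces to $\nabla P(\beta_j)^{\rm T}\mathbf g_j^{(r'-1)}=0$.

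By Euler's identity, $U_j=\{\nabla P(\beta_j):P\in W\}$ is a subspace of $\beta_j^\perp$. For a varying term it is a proper subspace, by (B2). For $v\perp\beta_j$, the form

$$
P_v(\xi)=(v^{\rm T}\xi)^{s_j}Q_j(\xi)(\beta_j^{\rm T}\xi)^{r-s_j-2J+2}
$$

belongs to $W_{\theta_0}$. For a ridge term $\nabla P_v(\beta_j)=Q_j(\beta_j)v$, so $U_j=\beta_j^\perp$.

*Step 2: conditions (A3)–(A5).* Given a unit $\zeta\in\mathbb C^p$, take real or imaginary parts to find real unit vectors $v_0$ and $v_j\perp\beta_j$ with

$$
|v_0^{\rm T}\zeta|\ge2^{-1/2},\qquad|v_j^{\rm T}\zeta|\ge2^{-1/2}\operatorname{dist}(\zeta,\mathbb C\beta_j).
$$

The form $(v_0^{\rm T}\xi)^{r-2J}\prod_j(v_j^{\rm T}\xi)^2$ lies in $W$ and has norm at most one. Since the lines $\mathbb C\beta_j$ are distinct,

$$
|W(\zeta)|\ge c\prod_j\operatorname{dist}(\zeta,\mathbb C\beta_j)^2\ge c\min_j\operatorname{dist}(\zeta,\mathbb C\beta_j)^2.\tag{17}
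$$

With Step 1 this gives $V=\bigcup_j\mathbb C\beta_j$, and (2) and (3) hold with $d=1$ and $\ell=2$.

Extend the coefficient functions to $\mathbb R$ with the same Hölder smoothness. Then $q\in H^\alpha_{\rm loc}(\mathbb R^p)$ for some $\alpha>5/2$. A product of two members of $W$ vanishes to second order at each $\beta_j$, so by (16) it annihilates the extension. Hence (A3)–(A5) hold with $a=5/2$.

*Step 3: selection.* By Theorem 1, $\|\Pi_{W_T}-\Pi_W\|\le n^{-1/3}$ with probability tending to one. On this event the net point nearest to each $\beta_j$ is kept. By (17), every kept point is within $C\log^{-3/2}n$ of some $\pm\beta_j$. The maximal separated set therefore has exactly one point for each $j$.

Up to sign, the estimated Jacobian at that point is within $C\log^{-3/2}n$ of the Jacobian of $W(\cdot)$ at $\beta_j$, which has rank $\dim U_j$. Step 1 now gives $\hat s_j=s_j$.

*Step 4: the solution space.* Let $\mathcal T_j^k$ consist of the products of $(\beta_j^{\rm T}x)^{k-s_j+1}$ with forms of degree $s_j-1$. These are the forms of degree $k$ annihilated by any $s_j$ derivatives orthogonal to $\beta_j$. By definition, $W_{\theta_0}^\perp=\sum_j\mathcal T_j^r$.

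We claim that $\sum_j\mathcal T_j^k$ is a direct sum for $k\ge r-1$. If $k'\ge s_j$, members of $\mathcal T_j^{k'}$ vanish on $\beta_j^\perp$, so $v_{ij}^{\rm T}\partial$ maps $\mathcal T_j^{k'}$ injectively into $\mathcal T_j^{k'-1}$. Since $k\ge\sum_is_i-1$, the operator $\prod_{i\ne j}(v_{ij}^{\rm T}\partial)^{s_i}$ is injective on $\mathcal T_j^k$. It annihilates the other summands, which proves the claim. Consequently $W_\theta$ has constant dimension near $\theta_0$, and its projector is smooth in $\theta$.

Next, every form $m$ of degree $k\ge r$ annihilated by $W_{\theta_0}$ lies in $\sum_j\mathcal T_j^k$. For $k=r$ this follows from $P(\partial)m=r!\langle P,m\rangle$. For $k>r$, induction gives $\partial_lm=\sum_jm_{lj}$ with $m_{lj}\in\mathcal T_j^{k-1}$. Directness in degree $k-2$ implies $\partial_{l'}m_{lj}=\partial_lm_{l'j}$. So $m_{lj}=\partial_lm^{(j)}$ for forms $m^{(j)}$ of degree $k$ that sum to $m$. Any $s_j$ derivatives of $m^{(j)}$ orthogonal to $\beta_j$ give a form of positive degree with zero gradient, which must vanish. Thus $m^{(j)}\in\mathcal T_j^k$.

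On a convex open set, the exponential-polynomial solutions of a constant-coefficient system span a dense subspace of its smooth solutions (Hörmander 1990, Sect. 7.6). Our operators are homogeneous. Hence dilation and mollification approximate any $L^2(\Omega)$ solution by solutions that are smooth on a convex neighborhood of $\overline\Omega$. For the same reason, the homogeneous Taylor components of an entire solution are solutions. Polynomial solutions are therefore dense, and the spaces $\mathcal M$ in Theorems 2 and 3 coincide.

*Step 5: condition (A6).* Suppose the rank condition fails in a direction with velocities $\dot\beta_i\perp\beta_i$, where $\dot\beta_j\ne0$. By linearity, each $P_v$ is the value at $\theta_0$ of a family of members of $W_\theta$ whose derivative $\dot P$ in this direction lies in $W$.

For a ridge term, differentiating the vanishing condition gives $\dot P(\beta_j)=-Q_j(\beta_j)v^{\rm T}\dot\beta_j$. Taking $v=\dot\beta_j$ contradicts Step 1. For a varying term it gives $\nabla\dot P(\beta_j)=-2Q_j(\beta_j)(v^{\rm T}\dot\beta_j)v$. These vectors span $\beta_j^\perp$, again contradicting Step 1. With Step 3, this proves (A6).

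*Step 6: conclusion.* Obtain $q_\theta$ by moving the indices while holding the extended coefficient functions fixed. By (16), Theorem 2 applies in each of the finitely many admissible charts and labelings.

The component along $\beta_j$ of the $j$th block of $S$ is zero, being the residual of a member of $\mathcal M$. Theorem 2 then shows that the range of $\Psi$ is the tangent space $\prod_j\beta_j^\perp$. If $\mathbf J$ is the Jacobian of a chart, $\mathbf J(\mathbf J^{\rm T}\Psi\mathbf J)^{-1}\mathbf J^{\rm T}=\Psi^+$. So $\hat\beta$ has influence function $f_0\Psi^+S\psi_\tau(e)$ in every chart, which gives the limit law.

For a parametric conditional quantile with parameter gradient $Z$, the efficiency bound is $\tau(1-\tau)\{E[f_0^2ZZ^{\rm T}]\}^{-1}$ (Newey and Powell 1990; Komunjer and Vuong 2010). Apply this to the submodels that add finitely many polynomials, with free coefficients, to $q_0$ and to the unknown coefficient functions. By Step 4 their nuisance directions exhaust a dense subspace of $\mathcal M$. Their bounds for $\beta$ therefore increase to $\tau(1-\tau)\Psi^+$, which proves efficiency. The net has polylogarithmic size, so the operation count follows from Sect. 3.1. □

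**Proposition 1** *Assume (A3) with $\alpha>d/2$. On $\Omega$, the function $q$ equals an absolutely convergent Fourier series. Its partial sum over $\Lambda(V,N)$ is real and has $L^2$ error at most $CN^{-\alpha}$.*

*Proof* Choose a real $\chi\in C_c^\infty(\Omega^+\cap(-\pi,\pi)^p)$ equal to one on $\Omega$, and write $[u]_k$ for the Fourier coefficients of $u$. Let $\mathfrak a$ be the complex ideal generated by the products in (A3). Its generators are homogeneous, so $R(-\mathrm i\partial)q=0$ on $\Omega^+$ for every $R\in\mathfrak a$. By the Nullstellensatz there is $\nu'$ such that $Q^{\nu'}\in\mathfrak a$ whenever $Q$ vanishes on $V$.

Fix an integer $s\ge p\alpha$. Suppose $z=\operatorname{dist}(k,V)\ge1$, take $Q$ from Lemma 1, and put $R=1-(1-Q^{\nu'})^s\in\mathfrak a$. Then $R(k)=1$, and the derivatives of $R$ of orders $1,\ldots,s-1$ vanish at $k$. Cauchy's inequalities give $|\partial^\gamma R(k)|\le Cz^{-|\gamma|}$. Testing $R(-\mathrm i\partial)q=0$ against $\chi\exp(-\mathrm ik^{\rm T}x)$ yields

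$$
\sum_\gamma\frac{\mathrm i^{|\gamma|}}{\gamma!}\,\partial^\gamma R(k)\,[q\,\partial^\gamma\chi]_k=0 .
$$

Hence

$$
|[\chi q]_k|\le C(1+z)^{-s}\sum_{|\gamma|\le C}|[q\,\partial^\gamma\chi]_k|,
$$

a bound that is trivial when $z<1$. Each $q\,\partial^\gamma\chi$ belongs to $H^\alpha$, so $\sum_k\lambda_V(k)^{2\alpha}|[\chi q]_k|^2<\infty$. This gives the error bound.

By Lemma 2 and $2\alpha>d$, we have $\sum_k\lambda_V(k)^{-2\alpha}<\infty$. Absolute convergence follows from the Cauchy–Schwarz inequality. The partial sums are real because $\Lambda(V,N)$ is symmetric. □

The next lemma uses the classical device of projecting a variety onto a hypersurface; compare Ji et al. (1992).

**Lemma 1** *For every $k\in\mathbb R^p\setminus V$ there is a complex polynomial $Q$ of degree at most $C$ that vanishes on $V$, has $Q(k)=1$, and satisfies $|Q|\le C$ on the complex ball of radius $\operatorname{dist}(k,V)$ about $k$.*

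*Proof* By taking products, it suffices to treat one irreducible component $V'$, of dimension $v<p$. Put $z=\operatorname{dist}(k,V)$. The sets $\{(\zeta-k)/|\zeta-k|:\zeta\in V'\}$ are bounded and semialgebraic, have real dimension at most $2v$, and have complexity bounded independently of $k$. Such sets have $\varepsilon$-nets of size $C\varepsilon^{-2v}$ (Yomdin and Comte 2004, Chap. 5).

Draw $A$ uniformly from the unit Frobenius ball of $\mathbb C^{(v+1)\times p}$. For a unit vector $u$, $P(|Au|\le2\varepsilon)\le C\varepsilon^{2v+2}$. A union bound over the net shows that, for a small $\varepsilon$ independent of $k$, some $A$ satisfies

$$
\|A\|\le1,\qquad|A(\zeta-k)|\ge\varepsilon|\zeta-k|\quad(\zeta\in V').
$$

This map is proper on $V'$, so it has finite fibers and a closed algebraic image. The image is a hypersurface of degree at most $\deg V'$. Its defining polynomial $H$ has no zero at distance less than $\varepsilon z$ from $Ak$. Factoring $H$ along complex lines through $Ak$ gives

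$$
|H(Ak+y)/H(Ak)|\le\{1+|y|/(\varepsilon z)\}^{\deg H}.
$$

Take $Q(\zeta)=H(A\zeta)/H(Ak)$. □

**Lemma 2** *For $N\ge1$, $|\Lambda(V,N)|\le CN^d$.*

*Proof* For $z=1,2,4,\ldots$, consider the points of $\Lambda(V,N)$ with $z\le1+\operatorname{dist}(k,V)<2z$. Since $0\in V$, they satisfy $z\le1+|k|\le R$, where $R=N/z^p$. Their unit cubes lie in $\{|\xi|\le CR,\ \operatorname{dist}(\xi,V)\le Cz\}$. By scaling and (2), their number is at most $Cz^p(R/z)^d\le CN^d/z$, as $d\ge1$. Now sum over $z$. □

**Lemma 3** *Assume (A1) and (A2). Let $\mathcal F$ be a compact subset of a $D$-dimensional function space, $D\ge1$, and suppose $q$ and all members of $\mathcal F$ are bounded by $B\ge1$. If $\check m$ minimizes the average check loss of $n_0$ observations over $\mathcal F$ to within $1/n_0$, then*

$$
E\|\check m-q\|\le CB^2z_0,\qquad z_0=\min_{m\in\mathcal F}\|m-q\|+\sqrt{D/n_0}.
$$

*Proof* The conditional excess loss of $m$ at $x$ is $\int_0^{m(x)-q(x)}\int_0^uf(v\mid x)\,dv\,du$. By (A1) and (A2), the excess risk therefore lies between $c\|m-q\|^2/B$ and $C\|m-q\|^2$.

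Let $m^\circ$ be a member of $\mathcal F$ nearest to $q$. Let $Z(z)$ be the largest absolute value of the centered sample mean of $\rho_\tau(Y-m)-\rho_\tau(Y-m^\circ)$ over $m\in\mathcal F$ with $\|m-m^\circ\|\le z$. The check loss is $1$-Lipschitz. Symmetrization, the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) and expansion in an orthonormal basis give $EZ(z)^2\le Cz^2D/n_0\le Cz^2z_0^2$. Hence

$$
U^2=\sum_{j\ge0}\frac{Z(2^{j+1}z_0)^2}{z_0(2^jz_0)^3}
$$

has $EU^2\le C$, and $Z(z)\le Uz_0^{1/2}z^{3/2}$ for all $z\ge z_0$.

If $z=\|\check m-m^\circ\|\ge2z_0$, comparing $\check m$ with $m^\circ$ gives $cz^2/B\le Cz_0^2+Uz_0^{1/2}z^{3/2}$. In every case, then, $z\le CB^2(1+U^2)z_0$. Taking expectations proves the lemma. □
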